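\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ds}{\,\mathrm{d}s}
\DeclareMathOperator{\kl}{kl}

\title{A Short Coverage Proof for Ensembled Prediction Intervals\\Under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of predictors can bracket a causal outcome despite hidden confounding, if its members are reweighted adversarially within a sensitivity model. Marmarelis, Ver Steeg, Galstyan, and Morstatter proposed this method, Caus-Modens, together with a coverage theorem for finite ensembles. We give a short coverage proof that uses only sorting, Jensen's inequality, and Hoeffding's lemma, and that drops their hypothesis on the optimal weights. One change to the statement is unavoidable: the original error term $2\exp(-m\varepsilon^2/2)$ is false in general, as we show by example. The short proof gives $2\exp(-m\varepsilon^2/2b^2)$, where $b$ is the largest allowed weight. A second argument recovers the original conclusion, with unchanged constants, under exactly those caps on $b$ for which it is true.
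\end{abstract}

\section{Introduction}\label{sec:intro}

Observational data do not determine the distribution of a potential outcome when some confounders go unrecorded. A sensitivity model, like the Marginal Sensitivity Model (MSM) of \citet{tan}, limits how far that distribution can be from the one that is learned. A prediction interval should then be wide enough for every distribution within the limit.

\citet{mvgm} build such intervals by reweighting an ensemble of $m$ predictors so as to push its tail quantiles outward. Their main theorem, titled \emph{Valid Partial Identification}, asserts that the intervals cover the outcome, up to a margin $\varepsilon$, the error in the estimated weight bounds, and a term $2\exp(-m\varepsilon^2/2)$ due to the finite ensemble. (We refer throughout to the arXiv version.)

In this paper we look for a simple proof of that guarantee. We do not prove it in its original generality, because it is false when large weights are allowed (\S\ref{sec:example}). Theorem~\ref{thm:valid} is the corrected statement, and its proof takes about half a page. Theorem~\ref{thm:threshold} proves the original statement for every cap on the weights under which it holds, and disproves it for every other cap.

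\subsection{Related Work}

Conformal methods offer finite-sample coverage of counterfactual outcomes, both without hidden confounding \citep{lei} and with it \citep{yin,jin}. For ensemble intervals, the only earlier argument we know is that of \citet{mvgm}. We keep its outer structure, which is to fix the outcome, bound the fluctuation of the ensemble, and use the probability integral transform.

Our other ingredients are also known. \citet{dorn} write worst-case means under the MSM as mixtures of a mean and a conditional value at risk, and our function $g$ has the form of their bound for binary outcomes; see also \citet{frauen}. Such a mixture is a spectral risk measure. We take from \citet{prashanth} the idea of bounding its estimation error by a Wasserstein distance. That distance could be controlled by the Dvoretzky--Kiefer--Wolfowitz--Massart inequality \citep{massart}, which is a common tool for risk measures \citep{thomas,liang} and now has shorter proofs \citep{reeve,leboudec}. We do not need it. The device of \citet{hoeffding} for averages of dependent variables, which is Jensen's inequality, gives the same constants here in one line.

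\subsection{Motivation}\label{sec:motiv}

The original proof applies Hoeffding's inequality to a weighted average of predicted distribution functions, first for fixed weights and then for optimized ones. It then compares the optimizers under the true and the estimated bounds, assuming that the optimal weights take only the two extreme values. This route has two gaps. The summands range over $[0,b]$ but are treated as lying in $[0,1]$. Also, optimized weights depend on the whole ensemble, so the summands are not independent.

We apply concentration only to \emph{unweighted} counts of ensemble members. The weights enter afterwards, through a deterministic identity. A single statistic then controls both endpoints, and no optimizers have to be compared.

\section{Approach}\label{sec:approach}

Fix a treatment $t$, a covariate value $x$, and $\alpha\in(0,1)$. Everything is conditional on $X=x$. A predictor with parameter $\theta$ outputs a continuous distribution function $F(y;\theta)$, measurable in $\theta$. Let $\D$ be the training data and let $\Theta\sim P(\cdot\mid\D)$ follow the posterior or estimator distribution. We restate the setting of \citet{mvgm} as two assumptions.

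\begin{assumption}[Bounded Weights]\label{ass:weights}
There are bounds $0<\underline\omega\le1\le\overline\omega<\infty$ and a weight function $\omega(\theta)\in[\underline\omega,\overline\omega]$ with $\E[\omega(\Theta)\mid\D]=1$ such that, given $\D$, the potential outcome $Y_t$ has distribution function
\[
F_\omega(y)=\E[\,\omega(\Theta)F(y;\Theta)\mid\D\,].
\]
The analyst computes from $\D$ estimates $0<a\le1\le b<\infty$ of the two bounds.
\end{assumption}

\begin{assumption}[Independent Ensemble]\label{ass:ensemble}
Given $\D$, the members $\Theta_1,\dots,\Theta_m$ are i.i.d.\ copies of $\Theta$, independent of $Y_t$.
\end{assumption}

Our $a,b$ are the $\underline{\tilde\omega},\overline{\tilde\omega}$ of the original. Their error is $\delta=|a-\underline\omega|\vee|b-\overline\omega|$.

\begin{example}
The MSM with parameter $\Gamma>1$ and estimated propensity $\tilde e$ gives $a=\tilde e+(1-\tilde e)/\Gamma$ and $b=\tilde e+\Gamma(1-\tilde e)$.
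\end{example}

\subsection{Extreme Quantiles via Ranks}

The admissible weights and their mixtures are
\[
\W=\Big\{w\in[a,b]^m:\ \frac1m\sum_j w_j=1\Big\},\qquad
\hat F_w(y)=\frac1m\sum_j w_jF(y;\Theta_j).
\]
Caus-Modens reports the interval
\[
\hat I=\Big(\inf_{w\in\W}\hat F_w^{-1}(\alpha/2),\ \ \sup_{w\in\W}\hat F_w^{-1}(1-\alpha/2)\Big).
\]
Each mixture is continuous and nondecreasing, so
\begin{equation}\label{eq:cover}
\max_{w\in\W}\hat F_w(y)>\frac\alpha2\quad\text{and}\quad
\max_{w\in\W}\big[1-\hat F_w(y)\big]>\frac\alpha2
\qquad\Longrightarrow\qquad y\in\hat I.
\end{equation}

We use the constraints through the function
\[
g(p)=\min\{\,bp,\ 1-a(1-p)\,\},\qquad 0\le p\le1.
\]
It is concave, its slopes lie in $[a,b]$, and it runs from $g(0)=0$ to $g(1)=1$. Hence the \emph{rank weights}
\[
\rho_k=m\Big[g\Big(\frac km\Big)-g\Big(\frac{k-1}m\Big)\Big],\qquad k=1,\dots,m,
\]
form an element of $\W$ in whatever order they are assigned.

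\section{Estimation Properties}\label{sec:theory}

For $\varepsilon>0$, put $\beta=\alpha+\varepsilon+2\E\delta$. The original theorem assumes that the weights attaining the endpoints of $\hat I$ lie in $\{a,b\}$. It concludes that, with probability at least $1-\beta$,
\begin{equation}\label{eq:original}
\P\big[Y_t\in\hat I\bigm|\D,Y_t\big]>1-2\exp(-m\varepsilon^2/2).
\end{equation}
We have made the conditioning explicit, following the original proof. The inner probability is over the ensemble, and the outer one is over $(\D,Y_t)$.

All of our proofs are in Appendix~\ref{app:proofs}. The coverage results rest on the following lemma.

\begin{lemma}[Level Sets]\label{lem:levels}
Condition on $\D$. For a measurable $z(\theta)\in[0,1]$, let $Z=z(\Theta)$, $Z_j=z(\Theta_j)$, and
\[
p_s=\P[Z>s],\qquad \hat p_s=\tfrac1m\#\{j:Z_j>s\}.
\]
Then
\[
\E[\omega(\Theta)Z]\le\int_0^1g(p_s)\ds+\delta,
\qquad
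\max_{w\in\W}\frac1m\sum_jw_jZ_j=\int_0^1g(\hat p_s)\ds .
\]
The maximum is attained by giving weight $\rho_k$ to the $k$th largest $Z_j$, with ties broken arbitrarily.
\end{lemma}

The two integrals differ by at most $b\int_0^1|p_s-\hat p_s|\ds$, and a tail bound for this quantity gives coverage.

\begin{theorem}[Valid Partial Identification, Corrected]\label{thm:valid}
Under Assumptions~\ref{ass:weights} and~\ref{ass:ensemble}, for all $m\ge1$ and $\varepsilon>0$, with probability at least $1-\beta$,
\[
\P\big[Y_t\in\hat I\bigm|\D,Y_t\big]>1-2\exp\Big(-\frac{m\varepsilon^2}{2b^2}\Big).
\]
\end{theorem}

The level $\beta$ and the prefactor $2$ are the original ones, and nothing is assumed about the optimal weights. The factor $b^2$ is what the original use of Hoeffding's inequality would have produced with the correct range $[0,b]$.

Next we determine when this factor can be deleted. Write $\kl(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$. We may take $\alpha+\varepsilon<1$, since otherwise $\beta\ge1$ and nothing is claimed.

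\begin{theorem}[Exact Range of the Original Bound]\label{thm:threshold}
Fix $\alpha,\varepsilon>0$ with $\alpha+\varepsilon<1$, and a cap $B\ge1$. Inequality~\eqref{eq:original} holds with probability at least $1-\beta$, for every $m$ and every instance of Assumptions~\ref{ass:weights} and~\ref{ass:ensemble} with $b\le B$, if and only if
\begin{equation}\label{eq:threshold}
\kappa:=\kl\Big(\frac{\alpha}{2B}\Bigm\|\frac{\alpha+\varepsilon}{2B}\Big)\ \ge\ \frac{\varepsilon^2}2 .
\end{equation}
When $\kappa<\varepsilon^2/2$, it fails even with $\delta=0$ and endpoints attained by weights in $\{a,b\}$.
\end{theorem}

The formula $\kl(u\|v)=\int_u^v\frac{s-u}{s(1-s)}\ds$ gives
\[
\frac{\varepsilon^2}{2(\alpha+\varepsilon)(2B-\alpha-\varepsilon)}\le\kappa<\frac{\varepsilon^2}{2\alpha(2B-\alpha)} .
\]
So \eqref{eq:threshold} holds if $(\alpha+\varepsilon)(2B-\alpha-\varepsilon)\le1$, which includes $B=1$, and fails if $\alpha(2B-\alpha)\ge1$. For $\alpha=\varepsilon=0.05$, direct evaluation puts the cutoff between $B=6$ and $B=7$.

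For completeness we also reprove the other theorem of \citet{mvgm}, which justifies their greedy algorithm and needs no correction. It is the optimality test for the fractional knapsack problem \citep{dantzig}. As in their algorithm, the predicted distribution functions are taken to be invertible.

\begin{theorem}[Global Optimality Condition]\label{thm:opt}
Let each $F(\cdot\,;\Theta_j)$ be strictly increasing. For $w\in\W$ and $\gamma\in(0,1)$, put $q=\hat F_w^{-1}(\gamma)$ and $z_j=F(q;\Theta_j)$. Then $w$ maximizes the $\gamma$-quantile over $\W$ if and only if no pair $(j,k)$ has $w_j>a$, $w_k<b$, and $z_j>z_k$.
\end{theorem}

\section{Evaluation on a Counterexample}\label{sec:example}

The original bound fails when an influential predictor is too rare to appear reliably in the ensemble. The following instance can be checked by hand.

\paragraph{The instance.}
Take $\alpha=\varepsilon=0.05$, $m=4000$, $a=\underline\omega=1/2$, and $b=\overline\omega=2000.5$. These are the MSM bounds for $\Gamma=3999$ and propensity $3997/7996$. Let $\Theta$ be uniform on $[0,1]$. For $\theta\le1/m$, let the predicted law be $N(-10,1)$ and $\omega(\theta)=b$. For other $\theta$, let it be $N(0,1)$ and $\omega(\theta)=a$. Then $\E\,\omega(\Theta)=1$, $\delta=0$, and $\beta=0.1$.

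The rank weights are $(b,a,\dots,a)$, and the predicted distribution functions have the same order at every $y$. By Lemma~\ref{lem:levels}, one assignment of the rank weights maximizes $\hat F_w(y)$ for all $y$ at once, and the reverse assignment minimizes it. Both endpoints are thus attained by weights in $\{a,b\}$, as the original theorem requires.

\paragraph{Coverage \& results.}
With probability $(1-1/m)^m>0.36$, every member predicts $N(0,1)$. In that case $\hat I\subset(-2,2)$. However, $\P[Y_t\le-5]\ge(b/m)\Phi(5)>1/2$, where $\Phi$ is the standard normal distribution function. So the left side of \eqref{eq:original} is below $0.64$ with probability above $1/2$. The original theorem puts it above $1-2e^{-5}>0.98$ with probability at least $0.9$.

\paragraph{Other readings.}
The overall miscoverage exceeds $0.18$. However the two probabilities in the original statement are nested, they would bound it by $0.1+2e^{-5}<0.12$. Dropping the normalization of the weights does not help either, since on the same event $\hat F_w(-5)\le b\,\Phi(-5)<\alpha/2$ for all $w\in[a,b]^m$.

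\section{Discussion}

The optimization in Caus-Modens is a fixed Lipschitz function of the empirical distribution of the numbers $F(y;\Theta_j)\in[0,1]$. This is why the dependence among the optimal weights never has to be analyzed, and why errors in the weight bounds cost only $\delta$ in each tail.

\paragraph{Limitations.}
Theorem~\ref{thm:valid} has a weaker exponent than the original claim when $b>1$, and we do not claim that $b^2$ is the best correction. Theorem~\ref{thm:threshold} takes a longer argument. Its criterion is exact over all instances with a given cap, but an individual instance may do better. Like the original, both results assume that the outcome law is a bounded reweighting of the predictors.

\paragraph{Conclusion.}
Coverage of ensembled intervals follows from a sorting identity and one exponential moment bound. The original constants are valid precisely under the caps that satisfy \eqref{eq:threshold}. Beyond them, the guarantee must account for the size of the weights.

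\appendix
\section{Proofs}\label{app:proofs}

Probabilities and expectations are conditional on $\D$ unless we say otherwise. We use Hoeffding's lemma \citep{hoeffding}: if $V\in[0,1]$, then $\E e^{\lambda(V-\E V)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\subsection{The Short Coverage Proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Bounding $\omega$ above on $\{Z>s\}$, or below on its complement, gives
\[
\E\big[\omega(\Theta)\mathbf 1\{Z>s\}\big]\le\min\{\overline\omega p_s,\ 1-\underline\omega(1-p_s)\}\le g(p_s)+\delta .
\]
Likewise $\frac1m\sum_jw_j\mathbf 1\{Z_j>s\}\le g(\hat p_s)$ for every $w\in\W$. For the rank weights the left side is $\frac1m\sum_{k\le m\hat p_s}\rho_k$, which telescopes to $g(\hat p_s)$. Now integrate over $s\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Call $y$ \emph{central} if $F_\omega(y)$ and $1-F_\omega(y)$ are both at least $(\alpha+\varepsilon)/2+\delta$. Since $F_\omega$ is continuous, $F_\omega(Y_t)$ is uniform. So $Y_t$ is central except with probability at most $\alpha+\varepsilon+2\delta$, whose average over $\D$ is $\beta$. By Assumption~\ref{ass:ensemble}, it suffices to bound $\P[y\notin\hat I]$ for a fixed central $y$.

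Apply Lemma~\ref{lem:levels} to $Z=F(y;\Theta)$, and let $\Delta=\int_0^1|p_s-\hat p_s|\ds$. As $g$ is $b$-Lipschitz,
\[
\max_{w\in\W}\hat F_w(y)\ \ge\ F_\omega(y)-\delta-b\Delta\ \ge\ \frac{\alpha+\varepsilon}2-b\Delta .
\]
Replacing $Z$ by $1-Z$ turns $p_s-\hat p_s$ into $\hat p_{1-s}-p_{1-s}$ for almost every $s$. This leaves $\Delta$ unchanged, so $\max_w[1-\hat F_w(y)]\ge(\alpha+\varepsilon)/2-b\Delta$ too. By \eqref{eq:cover}, $y\in\hat I$ whenever $\Delta<\varepsilon/(2b)$.

Each $\hat p_s$ is an average of $m$ independent indicators with mean $p_s$. For $\lambda>0$, Jensen's inequality, the bound $e^{|u|}<e^u+e^{-u}$, and Hoeffding's lemma give
\[
\E e^{\lambda\Delta}\ \le\ \int_0^1\E e^{\lambda|p_s-\hat p_s|}\ds\ <\ 2e^{\lambda^2/(8m)} .
\]
Markov's inequality with $\lambda=2m\varepsilon/b$ yields $\P[\Delta\ge\varepsilon/(2b)]<2e^{-m\varepsilon^2/(2b^2)}$.
\end{proof}

\subsection{The Original Constants}

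\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $\tau=\alpha/2$, $\mu=(\alpha+\varepsilon)/2<1/2$, $r=m\varepsilon^2/2$, and $d^+=\max\{d,0\}$.

\emph{Sufficiency.} Suppose \eqref{eq:threshold} holds, so $m\kappa\ge r$. We may assume $r\ge\ln2$, since otherwise the right side of \eqref{eq:original} is negative. Fix a central $y$ as above, and let $Z$ be either $F(y;\Theta)$ or $1-F(y;\Theta)$. Lemma~\ref{lem:levels} gives $\int_0^1g(p_s)\ds\ge\mu$. Say that $Z$ \emph{fails} if $\int_0^1g(\hat p_s)\ds\le\tau$. By the lemma and \eqref{eq:cover}, it suffices to show that the two failure probabilities sum to less than $2e^{-r}$.

Define
\[
\lambda=\ln\frac{\mu(B-\tau)}{\tau(B-\mu)}>0,\qquad
\psi(v)=-\ln\Big(1-\frac vB\big(1-e^{-\lambda}\big)\Big),\quad 0\le v\le B.
\]
The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(B)=\lambda$. Hence $\psi(v)\le\lambda v/B$. Also $\psi(\mu)=\ln\frac{B-\tau}{B-\mu}$, so $\psi(\mu)-\lambda\tau/B=\kappa$. By convexity of the exponential, every random $V\in[0,B]$ satisfies $\E e^{-\lambda V/B}\le e^{-\psi(\E V)}$.

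Let $c_s=g(p_s)/p_s\le B$, with $c_s=0$ if $p_s=0$. Applying the last bound to the independent variables $c_s\mathbf 1\{Z_j>s\}$ shows that
\[
D_s:=m\big[\psi(g(p_s))-\lambda c_s\hat p_s/B\big]\qquad\text{satisfies}\qquad\E e^{D_s}\le1 .
\]
Moreover,
\[
m\big[\psi(g(p_s))-\lambda g(\hat p_s)/B\big]\le D_s^+ .
\]
Indeed, if $\hat p_s\ge p_s$ then the left side is at most $0$, and if $\hat p_s<p_s$ then concavity gives $g(\hat p_s)\ge c_s\hat p_s$. Integrating and applying Jensen's inequality to $\psi$, we obtain
\begin{equation}\label{eq:fail}
Z\text{ fails}\quad\Longrightarrow\quad\int_0^1D_s^+\ds\ \ge\ m\big[\psi(\mu)-\lambda\tau/B\big]=m\kappa\ \ge\ r .
\end{equation}

Suppose first that $r\ge1$. Then $1-r+d^+\le e^{d-r}$ for all real $d$, since the left side is nonpositive for $d\le0$ and is a tangent line to the right side for $d\ge0$. (Such comparisons of a hinge with an exponential are standard; see \citealp{bentkus}.) By \eqref{eq:fail}, failure implies $M:=\int_0^1e^{D_s-r}\ds\ge1$, and $\E M\le e^{-r}$. Markov's inequality is strict here, because $M>0$ and $\P[M<1]>0$. So each failure has probability less than $e^{-r}$.

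Now suppose that $\ln2\le r<1$. One of the two choices of $Z$ has $\E Z\ge1/2$. Since $(1,\dots,1)\in\W$, its failure implies $\frac1m\sum_jZ_j\le\tau<\E Z-\varepsilon/2$. This average has variance at most $1/(4m)$. Cantelli's inequality, $\P[V\le\E V-u]\le\operatorname{Var}V/(\operatorname{Var}V+u^2)$ for $u>0$, bounds the probability by $1/(1+2r)$. For the other choice, \eqref{eq:fail}, the bound $d^+\le e^{d-1}$, and Markov's inequality give probability at most $1/(er)$. It remains to check that
\[
\frac{e^r}{1+2r}+\frac{e^{r-1}}r<2\qquad\text{for }\ln2\le r\le1 .
\]
Both terms are log-convex, so their sum is convex, and it is below $1.91$ at both endpoints.

\emph{Necessity.} Suppose $\kappa<\varepsilon^2/2$. Then $B>1$, by the bounds on $\kappa$ in \S\ref{sec:theory}. Choose a rational $p\in(\mu/B,\,1/(2B))$ close to $\mu/B$, and then a large $L$, so that $\eta=\Phi(-L)$ and $q=(\tau-\eta)/B$ satisfy
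\[
q>0,\qquad Bp(1-\eta)>\mu,\qquad\kl(q\|p)<\varepsilon^2/2 .
\]
Put $b=\overline\omega=B$ and $a=\underline\omega=(1-2Bp)/(1-2p)\in(0,1)$. Let $\Theta$ be uniform on $[0,1]$. Let the predicted law be $N(-2L,1)$ for $\theta<p$, $N(2L,1)$ for $\theta>1-p$, and $N(0,1)$ in between. Set $\omega=b$ on the two outer pieces and $\omega=a$ on the middle one. Then $\E\,\omega(\Theta)=1$, $\delta=0$, and $\beta=2\mu$.

Take $m$ such that $2pm$ is an integer. The slope of $g$ changes at $2p$, so all rank weights lie in $\{a,b\}$. As in \S\ref{sec:example}, they attain both endpoints of $\hat I$.

Let $K\sim\mathrm{Binomial}(m,p)$ count the members with $\Theta_j<p$. For $y\le-L$ and every $w\in\W$, we have $\hat F_w(y)\le BK/m+\eta$. If $K\le qm$, this is at most $\tau$, and then $y\notin\hat I$ because the mixtures are strictly increasing. By Stirling's formula,
\[
\P[y\notin\hat I]\ \ge\ \P\big[K=\lfloor qm\rfloor\big]=e^{-m\kl(q\|p)+o(m)}\ >\ 2e^{-m\varepsilon^2/2}
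\]
once $m$ is large. The same holds for $y\ge L$ by symmetry. Thus \eqref{eq:original} fails whenever $|Y_t|\ge L$, an event of probability at least $2Bp(1-\eta)>\beta$.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
A vector $w'\in\W$ has a larger $\gamma$-quantile than $w$ exactly when $\hat F_{w'}(q)<\gamma$, that is, when $\sum_i(w_i'-w_i)z_i<0$. If a pair $(j,k)$ as described exists, moving a little weight from $j$ to $k$ produces such a $w'$.

If no pair exists, let $c=\max\{z_j:w_j>a\}$, with $c=0$ if this set is empty. Then $z_i\le c$ whenever $w_i>a$, and $z_i\ge c$ whenever $w_i<b$. Hence $(w_i'-w_i)(z_i-c)\ge0$ for every $i$ and every $w'\in\W$. Summing and using $\sum_iw_i'=\sum_iw_i$ gives $\sum_i(w_i'-w_i)z_i\ge0$.
\end{proof}

\end{document}
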